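# Ridge regression and minimax estimation over spheres: a short proof of Dicker's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dicker (2016) bounded the gap between the risk of ridge regression and the minimax risk over a sphere, in a linear model with Gaussian predictors and errors. We give a short proof of this theorem, with the same hypotheses and constants. It consists of one integration by parts on a sphere followed by the Cauchy–Schwarz inequality, and it treats $d\le n$ and $d>n$ together. It does not use Marchand's Bessel function estimate, Brown's identity or Stam's inequality, on which the original proof rests. The argument yields a stronger bound, which contains no condition number and remains informative as $d/n\to1$.

## 1. Introduction

Suppose that a response vector $y\in\mathbb R^n$ and an $n\times d$ design matrix $X$ are observed, and that

$$y=X\beta+\varepsilon \tag{1}$$

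for an unknown $\beta\in\mathbb R^d$ and a noise vector $\varepsilon\in\mathbb R^n$. Dicker [4] showed that when $d$ is large and $\beta$ lies on a given sphere, no estimator has appreciably smaller worst-case risk than ridge regression. His main theorem, [4, Theorem 2], expresses this as a finite-sample inequality. We prove that inequality by a direct calculation in the model (1).

### 1.1. Statement of problem

The entries of $X$ and $\varepsilon$ are independent $N(0,1)$ variables. The risk of an estimator $\hat\beta=\hat\beta(y,X)$ is

$$R(\hat\beta,\beta)=E\|\hat\beta(X\beta+\varepsilon,X)-\beta\|^2,$$

where both $X$ and $\varepsilon$ are averaged out. The minimax risk over $S^{d-1}(\tau)=\{\beta\in\mathbb R^d:\|\beta\|=\tau\}$ is

$$r(\tau)=\inf_{\hat\beta}\ \sup_{\beta\in S^{d-1}(\tau)}R(\hat\beta,\beta).$$

The problem is to bound $r(\tau)$ from below by the risk of ridge regression, less a small remainder. When $\tau=0$, the estimators considered below are zero and have zero risk, so there is nothing to prove. We therefore take $\tau>0$ and put

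$$\lambda=d/\tau^2,\qquad m=d\wedge n.$$

The nonzero eigenvalues of $X^TX$ are denoted by $g_1\ge\dots\ge g_m$; almost surely there are exactly $m$ of them. Those of $n^{-1}X^TX$ are $s_i=g_i/n$.

### 1.2. Overview of results

*Section 2: Ridge regression.* We recall the risk of the oracle ridge estimator and enclose it between two closed-form expressions.

*Section 3: An equivalent Bayes problem.* We identify $r(\tau)$ with the Bayes risk for the uniform prior and state Dicker's theorem (Theorem 1). It follows from a lower bound on $r(\tau)$ that has the form of the ridge risk with shifted eigenvalues (Proposition 4). Asymptotic minimaxity is a corollary.

The complete proof of Theorem 1 is in Appendices A and B and relies on no result from the literature cited here. Appendix C proves the asymptotic complements, which Theorem 1 does not need.

### 1.3. Relationship to existing work

The only earlier proof of Theorem 1 that we know is Dicker's [4, Appendix B], which proceeds through nine lemmas. It passes to a sequence model with correlated noise and converts Bayes risk into Fisher information by Brown's identity [2]. It then splits off an isotropic part of the noise, using Zamir's matrix version [17] of Stam's inequality [13]. The isotropic problem is handled by citing Marchand [9, Theorem 3.1], whose proof uses modified Bessel functions. A second reduction deals with $d>n$. Our proof replaces this chain, and gives Marchand's inequality as a special case.

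We retain three elementary ingredients of [4]: the symmetry argument behind Propositions 1 and 3, the separation of the row space of $X$ from its kernel, and the inverse moment (5). All three are proved below.

Correlating the estimation error with a score is the method of Van Trees [15]. Parameter-dependent weights were used by Bobrovsky, Mayer-Wolf and Zakai [1] and by Gill and Levit [5]. Versions on manifolds were given by Jupp [8] and, in terms of vector fields, by Tsang [14]. The closest argument to ours is that of Wahl [16], who differentiates along plane rotations under a uniform prior on the orthogonal group to obtain lower bounds for principal subspaces. Our contribution is a choice of vector field, and a variance estimate for it, with which this classical method gives Dicker's inequality.

Pathak, Wainwright and Xiao [11] determine the minimax risk over solid ellipsoids for general random designs, up to a universal constant and exactly in the limit of large radius. Theorem 1 concerns the smaller parameter set $S^{d-1}(\tau)$ and has a specific finite-sample remainder.

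### 1.4. Distributional assumptions

The lower bound in Appendix B is proved for each fixed $X$ of full rank. Appendix A uses only that $XU$ has the same law as $X$ for every orthogonal $U$. Thus Theorem 1 holds for every design with these two properties that is independent of the Gaussian noise. Normality of $X$ matters only in Proposition 2 and Corollary 1.

## 2. Ridge regression

### 2.1. The oracle ridge estimator

Let $A=(X^TX+\lambda I_d)^{-1}$. The oracle ridge estimator is $\hat\beta_r=AX^Ty$. The following formula is part of [4, Proposition 1].

**Proposition 1.** *For every $\beta\in S^{d-1}(\tau)$,*

$$R(\hat\beta_r,\beta)=E\operatorname{tr}A=E\sum_{i=1}^m\frac1{g_i+\lambda}+\frac{d-m}{\lambda}. \tag{2}$$

### 2.2. Asymptotic risk

Dicker identified the limit of (2), as $d/n\to\rho\in(0,\infty)$, to be

$$R_r(\tau,\rho)=\frac1{2\rho}\Big[\tau^2(\rho-1)-\rho+\sqrt{\{\tau^2(\rho-1)-\rho\}^2+4\rho^2\tau^2}\Big].$$

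This too has a short derivation.

**Proposition 2.** *Let $n>2$ and $\beta\in S^{d-1}(\tau)$. Then*

$$R_r\Big(\tau,\frac d{n+1}\Big)\le R(\hat\beta_r,\beta)\le R_r\Big(\tau,\frac d{n-2}\Big)$$

*and, with the convention $m/0=\infty$,*

$$\big|R(\hat\beta_r,\beta)-R_r(\tau,d/n)\big|\le2\min\Big\{\frac{\tau^2}d,\ \frac m{(|n-d|-2)_+^2}\Big\}. \tag{3}$$

Inequality (3) implies [4, Theorem 1], with $n^{-1}$ in place of the rates $n^{-1/2}$ and $n^{-1/8}$ given there. We claim no novelty for the order $n^{-1}$, which is familiar in random matrix theory; see Götze and Tikhomirov [6].

## 3. An equivalent Bayes problem

### 3.1. The uniform prior

Let $\pi$ be the uniform probability measure on $S^{d-1}(\tau)$, and let $\varphi$ be the $N(0,I_n)$ density. Under the prior $\pi$, the posterior mean of $\beta$ is

$$\hat\beta_S(y,X)=\frac{\int u\,\varphi(y-Xu)\,d\pi(u)}{\int\varphi(y-Xu)\,d\pi(u)}.$$

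Note that $\|\hat\beta_S\|\le\tau$. The next fact is standard; compare [4, Proposition 3].

**Proposition 3.** *For every $\beta\in S^{d-1}(\tau)$,*

$$R(\hat\beta_S,\beta)=\int R(\hat\beta_S,u)\,d\pi(u)=r(\tau).$$

### 3.2. Near-optimality of ridge regression

**Theorem 1** (Dicker [4, Theorem 2]). *Let $n>2$ and $\beta\in S^{d-1}(\tau)$, and put $\Delta=R(\hat\beta_r,\beta)-R(\hat\beta_S,\beta)$.*

*(a) If $d\le n$, then*

$$0\le\Delta\le\frac1dE\Big[\frac{s_1}{s_d}\operatorname{tr}\Big\{\Big(X^TX+\frac d{\tau^2}I_d\Big)^{-1}\Big\}\Big].$$

*(b) If $d>n$, then*

$$0\le\Delta\le\frac1nE\Big[\frac{s_1}{s_n}\operatorname{tr}\Big\{\Big(XX^T+\frac d{\tau^2}I_n\Big)^{-1}\Big\}\Big]+\frac{2(d-n)}{\tau^2(n-2)}E\Big[\operatorname{tr}\Big\{\Big(XX^T+\frac d{\tau^2}I_n\Big)^{-2}\Big\}\Big].$$

We obtain the theorem by subtracting the following bound from (2).

**Proposition 4.** *Let $n>2$ and $d\ge2$, and put*

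$$a=\frac{g_1}{m-1},\qquad b=\frac{2(d-m)}{\tau^2(n-2)}.$$

*Then*

$$r(\tau)\ge E\sum_{i=1}^m\frac1{g_i+\lambda+a+b}+\frac{d-m}\lambda. \tag{4}$$

The idea is as follows. Under the prior $N(0,\lambda^{-1}I_d)$, the van Trees inequality in the direction of the $i$th eigenvector $e_i$ of $X^TX$ gives exactly $1/(g_i+\lambda)$. Under $\pi$ one can differentiate only in tangential directions, so we replace $e_i$ by its tangential part within the row space of $X$. This random vector has mean $(1-1/m)e_i$ and total variance less than $1/m$. Its variance produces the shift $a$. The shift $b$ appears when $d>n$ because the row-space component of $\beta$ then has random length.

For a fixed design with $X^TX=gI_d$ and $d\geq 2$, the same proof bounds the Bayes risk from below by

$$\frac{d}{gd/(d-1)+\lambda}\ \ge\ \Big(1-\frac1d\Big)\frac d{g+\lambda}.$$

This recovers the inequality of Marchand that is quoted in [4, Lemma B.3].

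**Corollary 1.** *Fix $0<\rho_-\le\rho_+<\infty$ and let $n\to\infty$ with $\rho_-\le d/n\le\rho_+$. Uniformly in $\tau$, both $\Delta$ and $|r(\tau)-R_r(\tau,d/n)|$ are*

*(a) $O\{(\tau^2+\tau^4)\,n^{-1}\}$;*

*(b) $O\{\tau^2(1+\tau^2)^{-1}n^{-1}\}$, provided that $1\notin[\rho_-,\rho_+]$.*

Thus ridge regression is asymptotically minimax, as in [4, Proposition 4 and Corollary 3]. The case $d/n\to1$, which is handled there by a separate continuity argument, is included here with a rate.

## Appendix A

**Proof of Propositions 1 and 3.** By their defining formulas, both $\hat\beta_r$ and $\hat\beta_S$ satisfy $\hat\beta(y,XU)=U^T\hat\beta(y,X)$ for every orthogonal $U$. Since $XU$ has the law of $X$, any such estimator satisfies

$$R(\hat\beta,U\beta)=E\|\hat\beta(XU\beta+\varepsilon,XU)-\beta\|^2=R(\hat\beta,\beta).$$

Its risk at each point of the sphere therefore equals its $\pi$-average risk. The posterior mean minimizes the average risk, and the maximum risk of any estimator is at least its average risk. This proves Proposition 3.

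Next, $\hat\beta_r-\beta=A(X^T\varepsilon-\lambda\beta)$. For fixed $X$ and $\beta\sim\pi$, the vector in parentheses has mean zero and covariance $X^TX+\lambda I_d=A^{-1}$. The average risk is thus $E\operatorname{tr}A$, which proves Proposition 1. ∎

## Appendix B

### B.1. Proof of Proposition 4

Fix $X$ of rank $m$, and let $\mathbb E$ denote expectation over independent $\beta\sim\pi$ and $\varepsilon$. Since $\pi$ is orthogonally invariant, we may use coordinates in which $X^TX=\operatorname{diag}(g_1,\dots,g_m,0,\dots,0)$. Write $\hat\beta=\hat\beta_S$ and $\theta=(\beta_1,\dots,\beta_m,0,\dots,0)^T$. The direction of $\theta$ is uniform in $\mathbb R^m$ and independent of its length, and

$$m\,\mathbb E\|\theta\|^{-2}=\lambda+b. \tag{5}$$

For $d\le n$, (5) holds because $\|\theta\|=\tau$. For $d>n$, write $\beta=\tau z/\|z\|$ with $z\sim N(0,I_d)$. Then $z_1^2+\dots+z_n^2$ is the product of the independent variables $\|z\|^2$ and $\|\theta\|^2/\tau^2$. Taking expected reciprocals gives $\tau^2\,\mathbb E\|\theta\|^{-2}=(d-2)/(n-2)$, which is (5).

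If $i>m$, changing the sign of $\beta_i$ affects neither the prior nor the likelihood. Hence $\hat\beta_i=0$ and $\mathbb E(\hat\beta_i-\beta_i)^2=1/\lambda$. By Proposition 3, it remains to show that

$$\mathbb E(\hat\beta_i-\beta_i)^2\ge\frac1{g_i+\lambda+a+b}\qquad(i\le m), \tag{6}$$

since summing over all coordinates and averaging over $X$ then gives (4).

Fix $i\le m$, let $e_i$ be the $i$th coordinate vector, and define

$$p=1-\frac1m,\qquad v=e_i-\frac{\beta_i\theta}{\|\theta\|^2},\qquad Z=\varepsilon^TXv-\frac{(m-1)\beta_i}{\|\theta\|^2}.$$

We have $\|v\|^2=v_i=1-\beta_i^2/\|\theta\|^2$, so by symmetry

$$\mathbb Ev=pe_i,\qquad\mathbb E\|v-pe_i\|^2=p-p^2=\frac{p^2}{m-1}. \tag{7}$$

*Integration by parts.* For $j\le m$ with $j\ne i$, the operator $\beta_j\partial_i-\beta_i\partial_j$ generates the rotations of the $(i,j)$ plane. These preserve both $\pi$ and $\|\theta\|$. Hence, for every smooth $f$ on $\mathbb R^d$,

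$$0=\int\frac{(\beta_j\partial_i-\beta_i\partial_j)(\beta_jf)}{\|\theta\|^2}\,d\pi=\int\frac{\beta_j^2\,\partial_if-\beta_i\beta_j\,\partial_jf-\beta_if}{\|\theta\|^2}\,d\pi.$$

Summing over these $m-1$ values of $j$ gives

$$\int\Big\{v^T\nabla f-\frac{(m-1)\beta_i}{\|\theta\|^2}f\Big\}\,d\pi=0.$$

For fixed $y$, take $f(\beta)=(\hat\beta_i-\beta_i)\,\varphi(y-X\beta)$. With $\varepsilon=y-X\beta$, the expression in braces equals $\{(\hat\beta_i-\beta_i)Z-v_i\}\,\varphi(y-X\beta)$. Integrating over $y$, we obtain

$$\mathbb E\{(\hat\beta_i-\beta_i)Z\}=\mathbb Ev_i=p. \tag{8}$$

All these integrals converge absolutely, by (5) and because $\hat\beta$, $\beta$ and $v$ are bounded.

*The second moment of $Z$.* Splitting $v$ into its mean and its fluctuation, and using (7),

$$\mathbb E\|Xv\|^2=p^2g_i+\mathbb E\|X(v-pe_i)\|^2\le p^2g_i+\frac{p^2g_1}{m-1}=p^2(g_i+a).$$

Since $\varepsilon\sim N(0,I_n)$ is independent of $\beta$, it follows from (5) that

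$$\mathbb EZ^2=\mathbb E\|Xv\|^2+\frac{(m-1)^2}{m}\,\mathbb E\|\theta\|^{-2}\le p^2(g_i+a+\lambda+b). \tag{9}$$

By (8) and the Cauchy–Schwarz inequality, $p^2\le\mathbb E(\hat\beta_i-\beta_i)^2\cdot\mathbb EZ^2$. Together with (9), this gives (6). ∎

### B.2. Proof of Theorem 1

Propositions 1 and 3 give $\Delta\ge0$. If $d=1$, the upper bound in (a) is $R(\hat\beta_r,\beta)$ itself, so it holds. Let $d\ge2$ and put $t_i=g_i+\lambda$. Since $t_i$ and $g_1$ are both at least $g_m$,

$$\frac a{t_i+a}=\frac{g_1}{(m-1)t_i+g_1}\le\frac{s_1}{ms_m}.$$

Subtracting (4) from (2) therefore gives

$$\Delta\le E\sum_{i=1}^m\frac{a+b}{t_i(t_i+a+b)}\le\frac1mE\Big[\frac{s_1}{s_m}\sum_{i=1}^m\frac1{t_i}\Big]+b\,E\sum_{i=1}^m\frac1{t_i^2}. \tag{10}$$

If $d\le n$, then $b=0$ and the $t_i$ are the eigenvalues of $X^TX+\lambda I_d$, so (10) is (a). If $d>n$, they are the eigenvalues of $XX^T+\lambda I_n$, so (10) is (b). ∎

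## Appendix C

**Proof of Proposition 2.** We use two known devices: exchangeability of the rows combined with Jensen's inequality, as in Mourtada [10], and the first step of the bidiagonal reduction of Silverstein [12].

Hold $\lambda$ fixed and write $T=T_{n,d}=E\operatorname{tr}A$. For $\nu>0$, the function $t\mapsto\lambda t+\nu t/(1+t)$ increases on $(0,\infty)$. It takes the value $d$ at

$$\psi_d(\nu)=\frac{d-\nu-\lambda+\sqrt{(d-\nu)^2+2\lambda(d+\nu)+\lambda^2}}{2\lambda}. \tag{11}$$

When $\lambda=d/\tau^2$, this equals $R_r(\tau,d/\nu)$.

*Lower bound.* Append an independent standard Gaussian row $x^T$ to $X$, obtaining $X_+$, and let $A_+=(X_+^TX_++\lambda I_d)^{-1}\preceq A$. Take expectations in the identity $d=\lambda\operatorname{tr}A_++\operatorname{tr}(X_+A_+X_+^T)$. Exchangeability, the Sherman–Morrison formula and Jensen's inequality give

$$d=\lambda E\operatorname{tr}A_++(n+1)E\frac{x^TAx}{1+x^TAx}\le\lambda T+(n+1)\frac T{1+T}.$$

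Hence $T\ge\psi_d(n+1)$.

*Upper bound.* Multiplying $X$ on the left by an orthogonal matrix that depends only on its first column, we bring it to the form

$$\begin{pmatrix}\xi&z^T\\0&W\end{pmatrix},$$

where $\xi^2\sim\chi^2_n$, $z\sim N(0,I_{d-1})$ and $W$ are independent. This leaves $A$ unchanged. Let $B=(W^TW+\lambda I_{d-1})^{-1}$; terms involving $B$ are zero if $d=1$. Block inversion gives

$$A_{11}=\frac{Q}{1+\lambda Q},\qquad Q=\frac{1+z^TBz}{\xi^2}.$$

The matrix $X^TX$ is a rank-one perturbation of $0\oplus W^TW$. By interlacing, its $(j+1)$th largest eigenvalue is at most the $j$th largest of $W^TW$, so $\operatorname{tr}B\le\operatorname{tr}A$. Thus $EQ\le(1+T)/(n-2)$. By exchangeability of the columns and Jensen's inequality,

$$\frac Td=EA_{11}\le\Big(\lambda+\frac{n-2}{1+T}\Big)^{-1}.$$

Hence $T\le\psi_d(n-2)$.

*Proof of (3).* The relation $t=\psi_d(\nu)$ can be written as $\nu=d/t+d-\lambda-\lambda t$. It implies $t\le d/(\nu-d)$ when $\nu>d$. Therefore

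$$|\psi_d'(\nu)|=\frac1{\lambda+d/t^2}\le\min\Big\{\frac1\lambda,\frac d{(\nu-d)_+^2}\Big\}.$$

With the two bounds on $T$, this proves (3) for $d\le n$. For $d>n$, (2) and (11) show that

$$T_{n,d}-T_{d,n}=\frac{d-n}\lambda=\psi_d(n)-\psi_n(d).$$

So the claim follows by applying the preceding case to $X^T$ with the same $\lambda$. ∎

**Proof of Corollary 1.** By (3), it suffices to bound $\Delta$. For $n>2$ and $d\ge2$ we have $ma\le2g_1$ and $mb\le6\lambda$. The first inequality in (10) then gives

$$\Delta\le2E\frac{g_1}{(g_m+\lambda)^2}+6E\frac1{g_m+\lambda}. \tag{12}$$

By [3, Theorem II.13],

$$P\big(\sqrt{g_1}\ge\sqrt n+\sqrt d+t\big)\le e^{-t^2/2}\qquad(t>0),$$

so $Eg_1^3=O(n^3)$. Dropping $g_m$ from (12) proves (a).

For (b), we use [7, Proposition 10.4]: if $m\geq 2$ and $k=|n-d|\ge4$, then

$$P\Big(g_m^{-1/2}\ge\frac{e\sqrt{d\vee n}}{k+1}\,t\Big)\le t^{-(k+1)}\qquad(t\ge1).$$

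Here $k$ is of order $n$, so $Eg_m^{-3}=O(n^{-3})$. Dropping $\lambda$ from (12) and applying Hölder's inequality gives $\Delta=O(n^{-1})$. This proves (b) for $\tau\ge1$, and (a) covers $\tau\le1$. ∎
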